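# Stochastic Majorization-Minimization on a Finite Training Set: Which Surrogates Survive a Second Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic majorization-minimization optimizes an expected cost by maintaining a weighted average of surrogate functions. Its rate for convex problems is proved for fresh samples, whereas the method is run by cycling over a training set. We determine how far the rate extends to this use. Consider proximal gradient surrogates of curvature $L$ and convex losses with $\beta$-Lipschitz gradients. One pass over $m$ points gives an excess cost $O(1/\sqrt m)$ for every $L>0$, and any number of passes does so when $L\ge\beta/4$. This constant is exact: whenever $L<\beta/4$, there is an $\ell_1$-regularized problem, of dimension polynomial in $m$, on which the second pass raises the excess cost to a constant. For other surrogates, even majorization does not prevent this failure. It occurs with diagonal quadratic upper bounds that are arbitrarily close to isotropic, and with surrogates that satisfy all the conditions of the original convex analysis.

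## 1 Introduction

Stochastic majorization-minimization (SMM) was introduced by Mairal [1] for minimizing an expected cost. Each iteration builds a surrogate of the loss at one data point, merges it into a running average, and minimizes this average. For convex problems and suitable surrogates, $n$ independent samples give an excess cost $O(1/\sqrt n)$. As [1] points out, implementations instead cycle over a permuted training set, and the experiments there use up to 25 passes.

In this paper, we ask whether the guarantee survives cycling. We show that it does for proximal gradient surrogates, even with non-smooth losses, and even when the curvature is four times smaller than majorization requires. Our main contribution consists of three examples that delimit this result. Two passes can give a constant excess cost if the curvature is any smaller, if it is slightly anisotropic and depends on the data point, or if the linearized part of the loss is chosen adaptively.

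Later analyses of surrogate methods cover Markovian data [3] and recurrent sampling of a finite sum [4]. Applied to a cycled training set, they concern the empirical cost. The proximal gradient version of SMM is also the normal map method of Qiu, Jiang and Milzarek [5], who study it with unbiased gradients.

For the expected cost, the closest work is that of Vansover-Hager, Koren and Livni [7]. They show that stochastic gradient descent (SGD) can overfit in its second pass. Their losses are necessarily non-smooth, because SGD and its usual proximal variant are uniformly stable on smooth convex losses [6]; see [10] for preconditioned SGD. On smooth losses, exponential instability is known for accelerated gradient descent [8] and for mirror descent [9]. Instability alone does not imply a large expected cost. Our lower bounds concern the expected cost itself, and hold for smooth convex losses with vanishing step sizes.

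Several ideas are borrowed. The upper bound combines the argument of [1] with stability in the style of [6]. The constant 4 is known as a sufficient condition for monotonicity of normal maps [11]. Nearly orthogonal directions that only unseen data penalize go back to Feldman [12], and storing the sample in the iterate is a technique of [7, 13, 14]. The main new ingredient is an amplification mechanism based on soft-thresholding, which is powered by the returning data points and works exactly when $L<\beta/4$.

Section 2 recalls the scheme, Section 3 gives the upper bound, Section 4 presents the examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Optimization with Averaged Surrogate Functions

We consider the problem
$$\min_{\theta\in\Theta}\big[f(\theta)\triangleq\mathbb E_x[\ell(x,\theta)]+\psi(\theta)\big],$$
where $\Theta\subset\mathbb R^p$ is convex and compact, and $\psi:\mathbb R^p\to\mathbb R$ is convex. We denote a minimizer by $\theta^\star$ and its value by $f^\star$. Norms are Euclidean unless indicated, and "$\beta$-smooth" means that the gradient is $\beta$-Lipschitz.

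**Definition 2.1 (First-Order Surrogates [1, 2]).** A function $g$ belongs to $\mathcal S_{L,\rho}(f,\kappa)$ if it is $\rho$-strongly convex, and if $g-f$ is non-negative, $L$-smooth and zero at $\kappa$.

The training points $x_1,\dots,x_m$ are i.i.d. Iteration $n$ uses the function $f_n\triangleq\ell(x_{i_n},\cdot)+\psi$, where the indices $i_n$ are fixed in advance. SMM chooses a surrogate $g_n$ of $f_n$ at $\theta_{n-1}$ and, for a weight $w_n\in(0,1]$, sets
$$\bar g_n=(1-w_n)\bar g_{n-1}+w_ng_n,\qquad \theta_n=\arg\min_\Theta\bar g_n .$$
We take $\theta_0\in\arg\min_\Theta\psi$ and $\bar g_0=\frac\rho2\|\cdot-\theta_0\|^2+\psi$. This agrees with [1] when $\psi=0$, and when $w_1=1$ as in the proximal method there. The averaged iterate is $\bar\theta_{N-1}\triangleq\sum_{n\le N}w_n\theta_{n-1}/\sum_{n\le N}w_n$. We use two families of surrogates.

• **Proximal Gradient Surrogates.** Given a splitting $\ell=\ell_1+\ell_2$, take $\rho=L$, $x=x_{i_n}$, $\kappa=\theta_{n-1}$, and
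$$g_n(\theta)=\ell_1(x,\kappa)+\nabla\ell_1(x,\kappa)^\top(\theta-\kappa)+\tfrac L2\|\theta-\kappa\|^2+\ell_2(x,\theta)+\psi(\theta).\tag{1}$$
If $\ell_1$ is $\beta$-smooth, majorization is guaranteed when $L\ge\beta$, but we allow any $L>0$. Let $\bar\ell_{2,n}$ be the running average of the terms $\ell_2$, started at zero. Let $P_n$ be the proximal operator of $(\psi+\bar\ell_{2,n})/L$ on $\Theta$. With $z_0=\theta_0$, the scheme reads
$$z_n=(1-w_n)z_{n-1}+w_n\big(\theta_{n-1}-\tfrac1L\nabla\ell_1(x_{i_n},\theta_{n-1})\big),\qquad\theta_n=P_n(z_n).\tag{2}$$

• **Quadratic Surrogates.** When $\psi=0$, let $g_n$ be the quadratic with Hessian $H_n$ that is tangent to $f_n$ at $\theta_{n-1}$. Set $\bar H_0=\rho I$ and $\bar H_n=(1-w_n)\bar H_{n-1}+w_nH_n$. As long as the constraint is inactive,
$$\theta_n=\theta_{n-1}-w_n\bar H_n^{-1}\nabla f_n(\theta_{n-1}).\tag{3}$$

The convex rate of [1, Proposition 3.1] holds for surrogates in $\mathcal S_{L,L}$. Every such surrogate is a proximal gradient surrogate for some splitting. Indeed, $f_n$ is the sum of two convex functions, $g_n-\frac L2\|\cdot-\kappa\|^2$ and $\frac L2\|\cdot-\kappa\|^2-(g_n-f_n)$. The second is $2L$-smooth, and its value and gradient vanish at $\kappa$. This splitting may, however, change with the iteration.

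## 3 Convergence Analysis - Several Passes

We make the following assumption, in which the splitting depends only on the data point.

**(A)** The functions $\ell_1(x,\cdot)$ and $\ell_2(x,\cdot)$ are convex on $\mathbb R^p$, and $\ell_1(x,\cdot)$ is $\beta$-smooth. On $\Theta$, we have $\|\nabla\ell_1\|\le R_1$, and $\ell_2$ is $R_2$-Lipschitz.

Let $R=R_1+R_2$, let $D$ be the diameter of $\Theta$, and let $G=2R+LD$. We denote by $W_i=\sum_{n\le N:\,i_n=i}w_n$ the total weight given to $x_i$.

**Proposition 3.1 (Convergence Rate).** Under (A), SMM with the surrogates (1) satisfies
$$\mathbb E[f(\bar\theta_{N-1})-f^\star]\le\frac{GD+\frac{G^2}L\sum_{n=1}^Nw_n^2+\Delta}{2\sum_{n=1}^Nw_n}$$
in each of the following cases:

1. No index is repeated, $L>0$ is arbitrary, and $\Delta=0$.
2. The indices are arbitrary, $L\ge\beta/4$, and
$$\Delta=\frac{20MR^2}{L}\sum_{i=1}^mW_i^2,\qquad M=\exp\Big(8\sum_{n\le N:\ w_n>2-\beta/(2L)}w_n^2\Big).$$

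For $K$ passes with weights $\gamma/(K\sqrt m)$, the bound is $O(1/\sqrt m)$, uniformly in $K$ and in the dimension. This includes the boundary case $L=\beta/4$. For two passes with weights $\gamma/\sqrt n$ and $L>\beta/4$, the bound is $O(\log m/\sqrt m)$. Taking $\ell_1=0$ covers arbitrary Lipschitz convex losses, on which two passes of SGD can fail [7].

## 4 Lower Bounds for Two Passes

From now on, the algorithm makes two passes in the same order, and we write $x_{m+j}=x_j$. We assume the following about the weights.

**(B)** The sequence $w_n$ is non-increasing, and $\sqrt n\,w_n$ is non-decreasing.

We set $w\triangleq w_{2m}$. Assumption (B) gives $w\le w_n\le2w$ for $m\le n\le2m$, and $\sum_{n\le2m}w_n\le4mw$. It covers the three choices made in [1] for convex problems, namely $\gamma/\sqrt{2m}$, $\gamma/\sqrt n$ and $\sqrt{(n_0+1)/(n_0+n)}$. For each of them, $mw^2$ is bounded below by a positive constant.

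An *output* is any convex combination $\tilde\theta$ of $\theta_0,\dots,\theta_{2m}$ that puts mass at least $1/10$ on the indices $n\ge3m/2$. In the regimes below, this includes the last iterate and both averaging schemes of [1].

In all three examples, the data are uniform on a finite set, $\Theta$ is the ball of radius 3 around $\theta_0=0$, and the losses are convex with gradients bounded by 17 on $\Theta$. The problem may depend on $m$ and on the weights.

### 4.1 Lower Bound - Curvature Below the Threshold

By scaling, it is enough to treat $L=1$.

**Proposition 4.1 (The Constant 4 is Exact).** Let $\beta>4$. There exist $c,C>0$ such that the following holds for all large $m$ and all weights satisfying (B) with $C\log m/m\le w\le c$. There are $\beta$-smooth losses and a penalty $\psi=\lambda\|\cdot\|_1$, in dimension $p\le m^{66}$, for which SMM with the surrogates (1), $L=1$ and $\ell_2=0$ satisfies
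$$f(\tilde\theta)-f^\star\ge c\min(1,mw^2)$$
for every output $\tilde\theta$, with probability at least $1-1/m$.

With weights $\gamma/\sqrt{2m}$, the excess cost on this problem is therefore $O(1/\sqrt m)$ after one pass and $\Omega(1)$ after two. The step size $w_n/L$ tends to zero, and FOBOS [16] with the same step size is uniformly stable [6]. The threshold is a condition on $L$ alone.

The idea is as follows. Soft-thresholding hides small coordinates of $z_n$ from $\theta_n$. Building up a hidden component of norm $q$, against the forgetting in (2), requires gradients $b_n$ with $\sum w_n\|b_n\|^2\approx2q^2$. A convex $\beta$-smooth loss can supply them at a price of about $4q^2/\beta$ in the squared norm of the visible component. A returning data point then pushes the hidden coordinates past the threshold, which adds $q^2$ to this squared norm. When $\beta>4$ the cycle makes a gain, and we repeat it in a direction that only unseen data penalize.

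### 4.2 Lower Bound - Surrogates with Diagonal Curvature

The conclusion of [1] proposes surrogates that exploit curvature. A simple candidate is a diagonal upper bound $H(x)$ attached to each data point.

**Proposition 4.2 (Any Anisotropy Suffices).** Let $\rho=1$ and $L>1$. There exists $C>0$ such that the following holds for all large $m$ and all weights satisfying (B) with $w\ge C\log m/m$. There are 1-smooth losses, with $\psi=0$, and diagonal matrices $I\preceq H(x)\preceq LI$, for which the quadratic surrogates with $H_n=H(x_n)$ belong to $\mathcal S_{L,1}(f_n,\theta_{n-1})$ and give
$$f(\tilde\theta)-f^\star\ge1/2000$$
for every output $\tilde\theta$, with probability at least $1-1/m$.

At $L=1$, these surrogates are covered by Proposition 3.1, so this threshold is exact as well.

### 4.3 Lower Bound - Adaptive Splitting

The last example keeps every hypothesis of [1, Proposition 3.1] except independence of the samples.

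**Proposition 4.3 (Independence Cannot be Replaced by Cycling).** There exist absolute constants $c,C>0$ such that the following holds for all large $m$ and all weights satisfying (B) with $w\ge C\log m/m$. There are 1-smooth quadratic losses, with $\psi=0$, and quadratic surrogates $g_n\in\mathcal S_{1,1}(f_n,\theta_{n-1})$ determined by the data seen so far, for which
$$f(\tilde\theta)-f^\star\ge c\min(1,mw^2)$$
for every output $\tilde\theta$, with probability at least $1-1/m$.

Smaller weights do not restore the rate. Take the loss $-a\theta$ on $[-3,3]$, with $a=\min(1,1/(4mw))$ and unit curvature. All iterates are at most 1, so the excess cost is at least $2a$. Under (B), the worst-case excess cost is thus $\Omega(m^{-1/3})$ in the setting of Proposition 4.1 for all $w\le c$, and in that of Proposition 4.3 for all $w$. In the setting of Proposition 4.2, it is $\Omega(1/\log m)$ for all $w$.

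## 5 Conclusion

The convex rate of SMM extends to repeated passes when the splitting is fixed and the curvature is isotropic and at least $\beta/4$. None of these three conditions can be removed. The examples are high-dimensional worst cases, and they do not concern the linear models in the experiments of [1]. The last two use exponential dimension. We leave open the case of a new permutation at each pass, and the exact rate for the best weights when $L<\beta/4$.

## A Mathematical Background

**Lemma A.1 (Smooth Convex Interpolation [15]).** Let $V$ be a Euclidean space, and let $(u_i,a_i,\phi_i)\in V\times V\times\mathbb R$ be finitely many triples such that
$$\phi_i\ge\phi_j+a_j^\top(u_i-u_j)+\tfrac1{2\beta}\|a_i-a_j\|^2\quad\text{for all }i,j.$$
Then some convex $\beta$-smooth function $\phi$ on $V$ satisfies $\phi(u_i)=\phi_i$ and $\nabla\phi(u_i)=a_i$ for all $i$.

The next lemma is a form of the monotonicity of normal maps; see [11].

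**Lemma A.2 (One Step of SMM).** Let $P$ be a proximal operator, and let $\phi$ be convex and $\beta$-smooth with $\beta\le4L$. The map $(1-w)I+w(I-\nabla\phi/L)\circ P$ is $e^{8w^2}$-Lipschitz. It is 1-Lipschitz when $w\le2-\beta/(2L)$.

*Proof.* For two inputs, let $y$, $b$ and $a$ be the differences between the values of $P$, $I-P$ and $\nabla\phi\circ P/L$. The inputs differ by $d=y+b$, and the outputs by $d-we$, where $e=a+b$. Firm nonexpansiveness gives $b^\top y\ge0$, and cocoercivity gives $a^\top y\ge\frac L\beta\|a\|^2$. Therefore
$$e^\top d\ge\tfrac L\beta\|a\|^2+e^\top(e-a)\ge\big(1-\tfrac\beta{4L}\big)\|e\|^2,$$
and so
$$\|d-we\|^2\le\|d\|^2-w\big(2-\tfrac{\beta}{2L}-w\big)\|e\|^2 .$$
This proves the second claim. The map $I-\nabla\phi/L$ is 3-Lipschitz, so $\|e\|\le\|d\|+\|y-a\|\le4\|d\|$. Hence $\|d-we\|^2\le(1+16w^2)\|d\|^2$, which proves the first claim. ∎

## B Auxiliary Lemmas

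In all the examples, $x$ is uniform on $\mathcal X=\{1,\dots,m^3\}$. Let $\mathcal T$ be the set of sequences of $m$ distinct elements of $\mathcal X$. The training sequence $S=(x_1,\dots,x_m)$ belongs to $\mathcal T$ with probability at least $1-1/m$. We work on this event, where the arguments are deterministic. We assume (B), $w\ge1/m$ and $m$ large, and we set
$$\eta=m^{-3},\qquad\delta=m^{-24}.$$

### B.1 Recognizing the Training Sequence

The first lemma provides a small loss that records the first pass in a variable $r$. It then pushes a second variable $v$, exactly once, in a direction that identifies $S$.

**Lemma B.1 (Initial Push).** Let $(h_S)_{S\in\mathcal T}$ be unit vectors with $|h_S^\top h_{S'}|\le\delta$ for $S\ne S'$. There are numbers $\delta_S\in[\delta/2,\delta]$ and convex $2\eta$-smooth functions $\chi_x(r,v)$, with $r\in\mathbb R^{2m^3}$, that have the following properties.

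1. We have $\|\nabla\chi_x(0)\|\le2\eta$, and $|\chi_x|\le16\eta$ on the ball of radius 3.
2. Let $n\le2m$, $r_0=0$, and $r_k=r_{k-1}-w_k\nabla_r\chi_{x_k}(r_{k-1},v_{k-1})$ for $k\le n$. Suppose that, for each $k<n$, we have $v_k=0$ if $k\le m$, and $\min_{S'}h_{S'}^\top v_k\ge-\delta$ if $k>m$. Then $\|r_n\|_1\le5m^{-2}$ and
$$\nabla_v\chi_{x_n}(r_{n-1},v_{n-1})=-\eta\,\delta_S\,h_S\,\mathbf 1\{n=m+1\}.$$

*Proof.* Write $r=(\mu,\nu)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}$, and let $Q_x(r)=\frac12\|\nu-e_x\|^2-\mu[x]$. Put $\eta_n=\eta w_n\in[m^{-4},m^{-3}]$ and $\pi_n=\prod_{k\le n}(1-\eta_k)\in[\frac12,1]$. Define $r_0^S=0$ and $r_n^S=r_{n-1}^S-\eta_n\nabla Q_{x_n}(r_{n-1}^S)$. Then $\|r_n^S\|_1\le4m^{-2}$ for $n\le2m$.

**Identifying the time.** Let $T(r)=\mathbf 1^\top\nu-\frac12(\pi_{m-1}+\pi_m)\mathbf 1^\top\mu$. The value $T(r_n^S)$ does not depend on $S$. Its increment at step $n$ is $\eta_n\big(\pi_{n-1}-\frac12(\pi_{m-1}+\pi_m)\big)$. This is at least $m^{-8}/4$ for $n\le m$, and at most $-m^{-8}/4$ for $n>m$.

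**Identifying the sequence.** At time $m$, the pair $(\mu[x],\nu[x])$ equals $\eta_j(1,\pi_m/\pi_j)$ if $x=x_j$, and equals zero if $x\notin S$. The slopes $\pi_m/\pi_j$ lie in $[\frac12,1]$ and are at least $m^{-4}/2$ apart. These $m+1$ possible pairs are therefore at least $m^{-8}/3$ apart, and so are the vectors $r_m^S$. All these vectors have the same norm, so
$$(r_m^S)^\top(r_m^{S'}-r_m^S)\le-m^{-16}/18\quad\text{for }S'\ne S.$$
Define the 1-Lipschitz affine functions
$$t_S(r)=\delta+m^{-2}\big[T(r)-T(r_m^S)+m^{-5}(r_m^S)^\top(r-r_m^S)\big].$$
At $r=r_n^{S'}$, the bracket is at most $-m^{-8}/4+32m^{-9}$ if $n\ne m$. It is at most $-m^{-21}/18$ if $n=m$ and $S'\ne S$. Thus
$$t_S(r_m^S)=\delta,\qquad t_{S'}(r_n^S)\le-3\delta\ \text{ for }(S',n)\ne(S,m).\tag{4}$$

**Construction of the loss.** Let $\mathcal C=\{(r,v):t_S(r)\le h_S^\top v\text{ for all }S\}$, which contains the origin, and set
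$$\chi_x(r,v)=\eta Q_x(r)+\tfrac\eta2\operatorname{dist}((r,v),\mathcal C)^2 .$$
Convexity, smoothness and property 1 are immediate.

For $k<m$, the point $(r_k^S,0)$ is in $\mathcal C$ by (4). Hence $r_k=r_k^S$ for $k\le m$. The point $(r_m^S,0)$ violates only the constraint indexed by $S$. Projecting onto that half-space subtracts $\delta_S(\nabla t_S,-h_S)$, where $\delta_S=\delta/(1+\|\nabla t_S\|^2)$. By (4), the projected point lies in $\mathcal C$, so it is also the projection onto $\mathcal C$. This gives the gradient at step $m+1$, and $\|r_{m+1}-r_{m+1}^S\|\le\delta$.

Now suppose that $k>m$ and $\|r_k-r_k^S\|\le\delta$. Then $t_{S'}(r_k)\le-2\delta$ for all $S'$, so $(r_k,v_k)\in\mathcal C$. The next step is a gradient step on $Q_{x_{k+1}}$. It is nonexpansive, so the bound $\delta$ persists. Finally, $\|r_n\|_1\le4m^{-2}+\sqrt{2m^3}\,\delta\le5m^{-2}$. ∎

### B.2 Amplification by Soft-Thresholding

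We next study a reduced version of (2). Its state is $(\xi_n,\zeta_n)\in\mathbb R\times\mathbb R^m$, and coordinate $j$ of $\zeta_n$ is hidden until $x_j$ returns. The visible state is
$$u_n=(\xi_n,y_n),\qquad y_n[j]=\zeta_n[j]\,\mathbf 1\{n\ge m+j\}.$$
Given vectors $a_n=(\alpha_n,b_n)$ for $m+2\le n\le2m$, the state evolves by
$$\xi_n=\xi_{n-1}-w_n\alpha_n,\qquad\zeta_n=(1-w_n)\zeta_{n-1}+w_n(y_{n-1}-b_n).\tag{5}$$
The current weight of $x_j$ is defined by $s_0[j]=0$ and
$$s_n[j]=(1-w_n)s_{n-1}[j]+w_n\mathbf 1\{n\in\{j,m+j\}\}.$$

**Lemma B.2 (Amplification).** Let $\beta_1>4$. There exist $c,C>0$ such that, for large $m$ and $C\log m/m\le w\le c$, there is $\tau\in(0,\min(w/2,1/4)]$ with the following property. For any $\xi_{m+1}\in[m^{-28}/2,m^{-27}]$ and $\zeta_{m+1}=0$, the vectors $a_n$ can be chosen so that:

(a) $a_n^\top u_{n-1}\ge\|a_n\|^2/\beta_1$, and either $a_n=0$ or $\|a_n\|\ge m^{-29}$;

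(b) $0\le\xi_n\le1/4$, $\|\zeta_n\|\le1/4$ and $\|\zeta_n\|_\infty\le\tau/2$;

(c) if $\zeta_n[j]\ne0$, then $s_n[j]\le\tau/2$ when $n<m+j$, and $s_n[j]\ge2\tau$ when $n\ge m+j$;

(d) $\xi_n\ge\xi^*\triangleq c\min(1,w\sqrt m)$ for all $n\ge3m/2$.

*Proof.* Since $\beta_1>4$, we can fix $\varepsilon\in(0,1/10]$ such that $\omega=(1+\varepsilon^2)/\beta_1$ satisfies
$$(1-4\varepsilon)^2-\frac{4\omega}{1-\varepsilon}-2\omega\varepsilon\ge\varepsilon.\tag{6}$$
In particular, $\omega<1/4$. We take $c\le\varepsilon$, and set
$$\tau=\tfrac12we^{-10/\varepsilon},\qquad k_1=\lceil1/(\varepsilon w)\rceil,\qquad k_2=\lceil\varepsilon/w\rceil.$$

From step $m+2$ on, we run cycles made of three phases, of lengths $k_1$, $k_2$ and $k_1$. The weights in a long phase sum to a value in $[1/\varepsilon,4/\varepsilon]$, and those in the short phase sum to at most $4\varepsilon$. A cycle takes at most $5/(\varepsilon w)$ steps.

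Consider a cycle that starts from the state $(\xi,0)$. Let $J$ be the set of indices $j$ such that step $m+j$ lies in its second phase. Put
$$e=\mathbf 1_J/\sqrt{k_2},\qquad q=\min\big(\varepsilon\xi/4,\ \tau\sqrt{k_2}/6\big).$$

**First phase: building the hidden component.** Let $\pi_n$ be the product of the factors $1-w_i$ over the steps $i>n$ of this phase, and let $Z=\sum w_n\pi_n^2$. We have $Z\le\sum w_n\pi_n\le1$. Since $\pi_n^2-\pi_{n-1}^2\le2w_n\pi_n^2$, we also have
$$Z\ge(1-e^{-2/\varepsilon})/2\ge(1-\varepsilon)/2.$$
Choose $b_n=-(q\pi_n/Z)\,e$. Throughout the phase, $y_n=0$, $\|b_n\|\le3q$, and $\zeta_n$ lies on the segment $[0,3qe]$. The phase ends with $\zeta=qe$, and
$$\sum w_n\|b_n\|^2=q^2/Z\le\frac{2q^2}{1-\varepsilon},\qquad\sum w_n\|b_n\|\le3q .$$

**Second phase: revealing it.** Choose $b_n=0$. Each coordinate in $J$ decays until it becomes visible, and is constant afterwards. The phase ends with $\zeta=y=\hat y$, where $(1-4\varepsilon)q\le\|\hat y\|\le q$.

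**Third phase: transferring it to $\xi$.** Let $\Lambda$ be the sum of the weights in this phase, and choose $b_n=\hat y/\Lambda$. Then $\zeta_n=y_n=y_{n-1}-w_nb_n$, and the phase ends with $\zeta=0$. Moreover,
$$2\sum w_nb_n^\top y_{n-1}\ge\|\hat y\|^2,\qquad\sum w_n\|b_n\|^2\le\varepsilon q^2,\qquad\sum w_n\|b_n\|\le q .$$

**Gain over one cycle.** In all three phases, choose
$$\alpha_n=\big(\omega\|b_n\|^2-b_n^\top y_{n-1}\big)/\xi_{n-1}.$$
As long as $\xi_{n-1}\ge\xi/2$, we have $|\alpha_n|\le4q\|b_n\|/\xi\le\varepsilon\|b_n\|$. By induction, $|\xi_n-\xi|\le4\varepsilon q\le\xi/2$ throughout the cycle. It follows that
$$a_n^\top u_{n-1}=\omega\|b_n\|^2\ge\|a_n\|^2/\beta_1.$$
Squaring the first equation of (5) gives
$$\xi_n^2\ge\xi_{n-1}^2+2w_nb_n^\top y_{n-1}-2\omega w_n\|b_n\|^2 .$$
We sum over the cycle and use (6). The cycle increases $\xi^2$ by at least $\varepsilon q^2\ge c_1\min(\xi^2,w)$, where $c_1>0$ depends only on $\varepsilon$.

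**Conclusion.** We stop after the first cycle that ends with $\xi\ge\xi^*$, and take $a_n=0$ afterwards. This requires at most $O(\log m)+c^2mw/c_1$ cycles. For $C$ large and $c$ small, they take at most $m/4$ steps, which proves (d).

Claim (b) follows from $\xi_n\le\frac32\xi^*$, $\|\zeta_n\|\le3q$ and $\|\zeta_n\|_\infty\le3q/\sqrt{k_2}$.

In the first phase, $\pi_n\ge e^{-8/\varepsilon}$. Every nonzero $b_n$ therefore has norm at least a constant times $q$, and $q$ is at least a constant times $m^{-28}$. This completes (a).

If $\zeta_n[j]\ne0$, then steps $n$ and $m+j$ belong to the same cycle, so $n>m$ and $j\le m/2$. When $n<m+j$, we get $s_n[j]\le e^{-wm/2}\le\tau/2$. When $n\ge m+j$, we get $s_n[j]\ge we^{-2(4\varepsilon+4/\varepsilon)}\ge2\tau$. This proves (c). ∎

## C Proofs of the Main Propositions

### C.1 Proof of Proposition 3.1

**A bound for every data sequence.** In $g_n-\bar g_{n-1}$, the terms $\psi$ cancel, and the quadratic terms leave an affine function of slope at most $LD$. This difference is therefore $G$-Lipschitz on $\Theta$. Since $\theta_{n-1}$ minimizes the $L$-strongly convex function $\bar g_{n-1}$,
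$$\bar g_n(\theta_{n-1})-\bar g_n(\theta_n)\le w_nG\|\theta_n-\theta_{n-1}\|-\tfrac L2\|\theta_n-\theta_{n-1}\|^2\le\frac{w_n^2G^2}{2L}.$$
Let $\Phi_n=\bar g_n(\theta^\star)-\bar g_n(\theta_n)$, which is at least $\frac L2\|\theta^\star-\theta_n\|^2$. Convexity of $\ell_1$ gives $g_n(\theta^\star)\le f_n(\theta^\star)+\Phi_{n-1}$. Consequently,
$$\begin{aligned}\Phi_n&\le(1-w_n)\Phi_{n-1}+w_n\big(g_n(\theta^\star)-g_n(\theta_{n-1})\big)+\frac{w_n^2G^2}{2L}\\&\le\Phi_{n-1}+w_n\big(f_n(\theta^\star)-f_n(\theta_{n-1})\big)+\frac{w_n^2G^2}{2L}.\end{aligned}$$
The inequality $f(\theta^\star)\le f(\theta_0)$ gives $\psi(\theta^\star)-\psi(\theta_0)\le RD$, so $\Phi_0\le GD/2$. Summing over $n$,
$$\sum_nw_n\big(f_n(\theta_{n-1})-f_n(\theta^\star)\big)\le\frac{GD}2+\frac{G^2}{2L}\sum_nw_n^2.\tag{7}$$
If no index is repeated, then $\mathbb E f_n(\theta_{n-1})=\mathbb Ef(\theta_{n-1})$. Jensen's inequality then proves case 1.

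**Stability.** Replace $x_i$ by an independent copy, and mark the resulting run with primes. Let $s_0=0$ and $s_n=(1-w_n)s_{n-1}+w_n\mathbf 1\{i_n=i\}$. Summing this recursion gives $s_n\le W_i$ and $\sum_nw_ns_{n-1}\le W_i$.

The function $\bar\ell_{2,n}-\bar\ell_{2,n}'$ is $2Rs_n$-Lipschitz on $\Theta$. By strong convexity, $\|P_n(z)-P_n'(z)\|\le2Rs_n/L$ for all $z$. Since $I-\nabla\ell_1/L$ is 3-Lipschitz, the two maps $z_{n-1}\mapsto z_n$ in (2) differ at each point by at most
$$\frac{2Rw_n}L\big(3s_{n-1}+\mathbf 1\{i_n=i\}\big).$$
By Lemma A.2, any composition of successive maps of one run is $M$-Lipschitz. Hence $\|z_n-z_n'\|\le8MRW_i/L$ and $\|\theta_n-\theta_n'\|\le10MRW_i/L$. Taking $i=i_n$, we obtain
$$\mathbb E[f(\theta_{n-1})-f_n(\theta_{n-1})]=\mathbb E[\ell(x_i,\theta_{n-1}')-\ell(x_i,\theta_{n-1})]\le10MR^2W_i/L .$$
We multiply by $w_n$, sum over $n$, and add the expectation of (7). Jensen's inequality proves case 2. ∎

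### C.2 Proof of Proposition 4.1

We may assume that $\beta\le5$. Fix $4<\beta_1<\beta_2<\beta$, and take $\tau$ and $\xi^*$ from Lemma B.2.

**Coordinates.** Let $d\in[m^{62},2m^{62})$ be a power of two. Call a vector of $\mathbb R^d$ *flat* if all its entries are $\pm d^{-1/2}$, and let $h_0=\mathbf 1/\sqrt d$.

There are flat vectors $h_S\perp h_0$, for $S\in\mathcal T$, with $|h_S^\top h_{S'}|\le m^{-30}$ whenever $S\ne S'$. To see this, draw $h_S=(\sigma,-\sigma)/\sqrt d$ with independent uniform signs $\sigma$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-m^2/4}$, and there are at most $m^{6m}$ pairs.

The variable $\theta$ has one block $\theta^{(i)}\in\mathbb R^d$ for each $i\in\mathcal X\cup\{\bullet,\star\}$, so $p\le m^{66}$. Let $r(\theta)$ be the coordinates of $\theta^{(\bullet)}$ along $2m^3$ orthonormal flat vectors orthogonal to $h_0$, taken from a Hadamard basis. Let $v(\theta)$ be the component of $\theta^{(\star)}$ orthogonal to $h_0$. Let $\Pi$ be the orthogonal projection onto
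$$V=\{\theta:\ \theta^{(\bullet)}=0\text{ and }h_0^\top\theta^{(i)}=0\text{ for all }i\}.$$
For $S=(x_1,\dots,x_m)$, the isometry $E_S:\mathbb R^{1+m}\to V$ places $\xi h_S$ in block $\star$ and $\zeta[j]h_S$ in block $x_j$. For $S\ne S'$,
$$|(E_Su)^\top E_{S'}u'|\le m^{-30}\|u\|\|u'\|.\tag{8}$$

**Interpolation.** For each $S$, let $(u_n,a_n)$ be given by Lemma B.2 with $\xi_{m+1}=w_{m+1}\eta\delta_S$, where $\delta_S$ comes from Lemma B.1. We set the states to zero for $n\le m$, and $a_n=0$ for $n\le m+1$.

Fix $x\in\mathcal X$. We prescribe the point-gradient pair $(0,0)$, and one further pair for each $S\in\mathcal T$:

- If $x$ is the $j$-th element of $S$, the pair is $(E_Su_{m+j-1},\,E_Sa_{m+j})$.
- If $x\notin S$, the point and the gradient both equal $E_S(\xi^*/10,0)$.

Each pair $(u,a)$ receives the value $\frac12a^\top u$. Every pair satisfies $\|u\|\le1$ and $a^\top u\ge\|a\|^2/\beta_1$, with $a=0$ or $\|a\|\ge m^{-29}$. For two different pairs, (8) gives $|a'^\top u|\le m^{-30}\|a'\|\le\|a'\|^2/m$. For large $m$, it follows that
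$$\begin{aligned}\tfrac12a^\top u-\tfrac12a'^\top u'-a'^\top(u-u')&\ge\Big(\frac1{2\beta_1}-\frac1m\Big)\big(\|a\|^2+\|a'\|^2\big)\\&\ge\frac{1+m^{-30}}{2\beta_2}\big(\|a\|^2+\|a'\|^2\big)\ \ge\ \frac{\|a-a'\|^2}{2\beta_2}.\end{aligned}$$
Lemma A.1 provides a convex $\beta_2$-smooth interpolant $\phi_x$ on $V$. It is non-negative, because its value and gradient vanish at the origin.

**The problem.** Let $\psi=\tau d^{-1/2}\|\cdot\|_1$ and
$$\ell(x,\theta)=\frac12\sum_i\Big(h_0^\top\theta^{(i)}-\mathbf 1\{i\in\{x,\bullet,\star\}\}\Big)^2+\chi_x\big(r(\theta),v(\theta)\big)+\phi_x(\Pi\theta).$$
The first and third terms act on orthogonal subspaces. The loss is thus convex and $(\beta_2+2\eta)$-smooth, hence $\beta$-smooth. Its gradient has norm at most 2 at the origin, and at most 17 on $\Theta$.

**The trajectory.** Only the first term of the loss has a gradient along $h_0$. By (2), the numbers $s_n^{(i)}=h_0^\top z_n^{(i)}$ therefore satisfy
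$$s_n^{(i)}=(1-w_n)s_{n-1}^{(i)}+w_n\mathbf 1\{i\in\{x_n,\bullet,\star\}\}.$$
In particular, $s_n^{(x_j)}=s_n[j]$.

Consider a block $sh_0+v$ with $s\ge0$ and $v\perp h_0$. We call it *closed* if $s+\sqrt d\|v\|_\infty\le\tau$, and soft-thresholding then maps it to zero. We call it *open* if $s-\sqrt d\|v\|_\infty\ge\tau$, and soft-thresholding then maps it to $(s-\tau)h_0+v$. If $v=0$, the image is always a multiple of $h_0$.

We prove by induction that
$$\Pi z_n=E_S(\xi_n,\zeta_n),\qquad\Pi\theta_n=E_Su_n.\tag{9}$$
We prove at the same time that $z_n^{(\bullet)}$ and $\theta_n^{(\bullet)}$ have the same component orthogonal to $h_0$, namely the vector with the coordinates $r_n$ of Lemma B.1.

These claims hold at $n=0$. Assume that they hold before step $n$. Then $v(\theta_k)=\xi_kh_S$ for $k<n$, so Lemma B.1 applies. Moreover, $\nabla\phi_{x_n}(\Pi\theta_{n-1})=E_Sa_n$ by construction. The update (2) thus leaves $\Pi z_n$ at zero for $n\le m$, creates $\xi_{m+1}$ at step $m+1$, and coincides with (5) afterwards. This proves the claims about $z_n$. We now threshold each block.

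- Block $\bullet$ is open, because $s_n^{(\bullet)}\ge w$, $\|r_n\|_1\le w/2$ and $\tau\le w/2$.
- Block $\star$ is a multiple of $h_0$ for $n\le m$. It is open afterwards, because $s_n^{(\star)}\ge1/2$ and $\xi_n,\tau\le1/4$.
- A block $x_j$ with $\zeta_n[j]\ne0$ is closed for $n<m+j$ and open for $n\ge m+j$, by (b) and (c).
- All other blocks are multiples of $h_0$.

Since $\sum_{x\in\mathcal X}s_n^{(x)}\le1$, we have $\|z_n\|\le2$. The thresholded vector therefore lies in $\Theta$ and equals $\theta_n$. This completes the induction.

**The expected cost.** By (9), (b) and (d), every output satisfies $h_S^\top\tilde\theta^{(\star)}\ge\xi^*/10$. For $x\notin S$, the tangent plane of $\phi_x$ at $E_S(\xi^*/10,0)$ then gives $\phi_x(\Pi\tilde\theta)\ge(\xi^*)^2/200$.

Let $\theta^\circ\in\Theta$ be obtained by projecting each block of $\tilde\theta$ onto $h_0$. This projection does not increase $\psi$, leaves the first term of the loss unchanged, and sets the third term to zero. A fresh point lies outside $S$ with probability $1-m^{-2}$. Hence
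$$f(\tilde\theta)-f^\star\ge f(\tilde\theta)-f(\theta^\circ)\ge(1-m^{-2})\frac{(\xi^*)^2}{200}-32m^{-3}.$$
Since $(\xi^*)^2=c^2\min(1,mw^2)\ge c^2/m$, the proposition follows after decreasing $c$. ∎

### C.3 Proof of Proposition 4.2

**The problem.** We may assume that $L\le2$. Let $\theta=(r,(y_S)_{S\in\mathcal T})$ with $y_S\in\mathbb R^2$. Apply Lemma B.1 to $v=(y_S[1])_S$, with the canonical basis as the vectors $h_S$. Set
$$\ell(x,\theta)=\chi_x(r,v)+\tfrac12\sum_Sy_S^\top A_{S,x}\,y_S,\qquad0\preceq A_{S,x}\preceq\tfrac12I .$$
These losses are convex and 1-smooth, so any $I\preceq H(x)\preceq LI$ gives a surrogate in $\mathcal S_{L,1}$.

On $r$, the matrix $H(x)$ is the identity. If $x\notin S$, it is also the identity on $y_S$, and $A_{S,x}=\frac12I$. If $x$ is the $j$-th element of $S$, we call the two corresponding $2\times2$ matrices $H_{m+j}$ and $A_{m+j}$. It remains to choose them.

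Take $H_{m+1}=I$ and $A_{m+1}=0$. Divide the later steps into periods of $2k$ steps, where $k=\lceil1/(\varepsilon w)\rceil$ and $\varepsilon>0$ is small. Let $H_n=\operatorname{diag}(L,1)$ in odd periods and $H_n=\operatorname{diag}(1,L)$ in even periods. This determines $\bar H_n$ for both passes before any further $A_n$ is chosen.

By (3) and Lemma B.1, all the vectors $y_{S'}$ vanish during the first pass. Step $m+1$ sets $y_S=(\xi,0)$ with $\xi\ge m^{-28}/4$. We will keep $y_S$ in the non-negative quadrant. Lemma B.1 then continues to apply, and $y_{S'}$ stays zero for $S'\ne S$. We write $y_n$ for the value of $y_S$ at time $n$.

**One period.** Consider an odd period that starts from $(\xi,0)$, and write $H=\operatorname{diag}(L,1)$. Take $A_n=0$ in its first half. Throughout the second half, $\|\bar H_n-H\|\le e^{-1/\varepsilon}\le\varepsilon$. In that half, we move along the curve
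$$y(t)=\xi e^{-\alpha t}\big(\cos t,\ \sqrt L\sin t\big),\qquad0\le t\le\tfrac\pi2,\qquad\alpha=\frac{\log L}{2\pi}.$$
The curve ends at $(0,L^{1/4}\xi)$, and it satisfies
$$-y'(t)^\top Hy(t)=\alpha\,y(t)^\top Hy(t)\ge\alpha\xi^2.$$
Let $y_n=y(t_n)$ with $t_n-t_{n-1}=\sigma w_n$, where $\sigma\le2\varepsilon$ is chosen so that $t$ reaches $\pi/2$ at the end of the period. Define
$$a_n=\bar H_n(y_{n-1}-y_n)/w_n=-\sigma\big(Hy'(t_{n-1})+O(\varepsilon\xi)\big),$$
where the implied constants, here and below, are absolute. Then
$$a_n^\top y_{n-1}\ge\sigma\xi^2\big(\alpha-O(\varepsilon)\big),\qquad\|a_n\|^2=O(\varepsilon\sigma\xi^2).$$
For $\varepsilon$ small enough in terms of $L$, we get $a_n^\top y_{n-1}\ge2\|a_n\|^2>0$. The matrix $A_n=a_na_n^\top/(a_n^\top y_{n-1})$ then satisfies $0\preceq A_n\preceq\frac12I$ and $A_ny_{n-1}=a_n$. By (3), SMM follows the chosen points exactly. Even periods are treated by exchanging the two coordinates.

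**The expected cost.** Each period multiplies $\|y_S\|$ by $L^{1/4}$. After $O(\log m)$ periods, one coordinate is at least $1/2$, and we take $A_n=0$ from then on. For $C$ large, this happens before step $3m/2$. The iterates stay in the unit ball, so (3) is valid throughout.

Every output has a coordinate of $y_S$ that is at least $1/20$. Therefore
$$f(\tilde\theta)-f(0)\ge\frac{1-m^{-2}}{1600}-32\eta\ge\frac1{2000}.\qquad∎$$

### C.4 Proof of Proposition 4.3

**The problem.** Fix a set $J$ of $\lfloor\min(m/4,w^{-2})\rfloor$ integers in $[m/4,m/2]$. Let $\theta=(u,\xi)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal T\times J}$. Writing $S_j$ for the $j$-th element of $S$, set
$$\ell(x,\theta)=\tfrac14\|u-e_x\|^2+\tfrac14\sum_{S\in\mathcal T}\sum_{j\in J}\mathbf 1\{x\notin\{S_{j+1},\dots,S_m\}\}\,\xi[S,j]^2 .$$
Use $H_n=I$ during the first pass, after which $S$ is known. Let $v_j$ have entry $1$ at $u[x_j]$, entry $-1$ at $\xi[S,j]$, and zeros elsewhere. At step $n=m+i$, use
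$$H_n=I+\tfrac14\sum_{j\in J,\ j\ge i}v_jv_j^\top .$$
The Hessian of $f_n$ is diagonal with entries in $\{0,\frac12\}$. It equals $\frac12$ on both coordinates of every $v_j$ in this sum. Thus $0\preceq H_n-\nabla^2f_n\preceq I$, and $g_n\in\mathcal S_{1,1}(f_n,\theta_{n-1})$.

**The trajectory.** The recursion (3) decouples over the planes $(u[x_j],\xi[S,j])$, for $j\in J$. Fix one such plane, write $(u_n,\xi_n)$ for its state, and put $n_1=m+j$. On this plane,
$$\bar H_n=I+\tfrac{\sigma_n}2v_jv_j^\top,\qquad\sigma_n=(1-w_n)\sigma_{n-1}+\tfrac{w_n}2\mathbf 1\{m<n\le n_1\}\in[0,\tfrac12].$$
Hence $\bar H_n^{-1}=I-b_nv_jv_j^\top$, where $b_n=\frac{\sigma_n}{2(1+\sigma_n)}\in[\frac{\sigma_n}3,\frac{\sigma_n}2]$.

Step $j$ sets the state to $(w_j/2,0)$. At each step $j<n\le n_1$, the state is multiplied by $I-\frac{w_n}2\bar H_n^{-1}$, which has norm at most $1-w/3$. Step $n_1$ also adds the contribution of the returning point $x_j$. Therefore
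$$(u_{n_1},\xi_{n_1})=\tfrac{w_{n_1}}2\,(1-b_{n_1},\ b_{n_1})+\varrho,\qquad\|\varrho\|\le e^{-wm/3}.$$
For $n>n_1$, the gradient on this plane is $(u_{n-1}/2,0)$. So $|u_n|$ does not increase, and $\xi_n=\xi_{n-1}-\frac12w_nb_nu_{n-1}$. Moreover,
$$\sum_{n>n_1}w_nb_n\le\tfrac12\sum_{n>n_1}w_n\sigma_{n-1}\le\frac{\sigma_{n_1}}2,\qquad\sigma_{n_1}\ge\frac{1-e^{-wm/4}}2\ge\frac14 .$$
For $C$ large and all $n\ge n_1$, it follows that
$$\xi_n\ge\frac{w_{n_1}}2\Big(\frac{\sigma_{n_1}}3-\frac{\sigma_{n_1}}4\Big)-2e^{-wm/3}\ge\frac w{100}.$$
At earlier times, $\xi_n=0$ for $n\le m$, and $|\xi_n|\le e^{-wm/6}$ for $m<n<n_1$.

During the first pass, $u$ is non-negative and its entries sum to at most 1. During the second pass, this remains true of the coordinates of $u$ outside the $|J|$ planes, and each plane has norm at most $2w$. Hence $\|\theta_n\|^2\le5$, and (3) is valid throughout.

**The expected cost.** Since $n_1\le3m/2$, every output $\tilde\theta=(\tilde u,\tilde\xi)$ satisfies $\tilde\xi[S,j]\ge w/2000$ for all $j\in J$. Therefore
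$$f(\tilde\theta)-f^\star\ge f(\tilde u,\tilde\xi)-f(\tilde u,0)\ge\frac{1-m^{-2}}4\,|J|\Big(\frac w{2000}\Big)^2\ge c\min(1,mw^2).\qquad∎$$
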